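\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{simple}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\reg}{\mathtt{regret}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ident}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Optimal Regret and a Computational Barrier for\\ Collaborative Filtering with Low-Rank Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
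\maketitle

\begin{abstract}
We study the online recommendation problem of Bresler and Karzand, where each of $N$ users rates one new item in each of $T$ time-steps, under a general low-rank model: a user likes an item when their latent vectors in $\R^d$ have positive inner product. The user vectors are arbitrary, the item vectors come from an arbitrary unknown distribution, and each user likes a constant fraction of the items. No clustering, margin or incoherence is assumed. Regret is the expected number of disliked recommendations per user.

For noiseless feedback we give a polynomial-time algorithm with regret $C_d(1+T/N)$ up to a logarithmic factor, which is the optimal dependence on $N$ and $T$. The factor $C_d$ is $2^{O(d)}$ in general, $O(d^3)$ for a class containing all symmetric item distributions, and $O(d)$ for centered log-concave ones. When ratings are flipped with constant probability, regret $\widetilde O(d(1+T/N))$ is still achievable with unlimited computation, while our algorithm has regret of order $\sqrt T+T/\sqrt N$. We prove that this loss is inherent: under the standard Learning With Errors assumption, no polynomial-time algorithm improves either exponent while keeping a polynomial dependence on $d$.
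\end{abstract}

\section{Introduction}

A recommendation system learns what people like by sometimes showing them things they do not like. How many such disappointments are necessary? Bresler and Karzand~\cite{BK} studied this question in a model where every user receives one item per time-step, answers `like' or `dislike', and never sees that item again. Their users and items fall into types, and the preferences of user types for item types are independent coin flips. They determined the optimal regret in two extreme regimes, and later in nearly all regimes~\cite{KB}. They also pointed out that a random preference matrix is unrealistic, and proposed a low-rank model as the next objective.

This paper treats the low-rank model. Each user and each item has a hidden vector in $\R^d$, and a preference is the sign of an inner product. Already for $d=2$ it can happen that no two users and no two items have the same type, so there are no clusters to find. We show that the regret nevertheless has the shape found in~\cite{BK} for user-user collaborative filtering (CF): a short cold start, followed by a slope of order $1/N$. A simple polynomial-time algorithm achieves this.

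Noise plays a very different role in the two models. With types, noisy ratings can be averaged out at small cost~\cite{BK}. With low-rank preferences this remains true for algorithms with unlimited computation. For polynomial-time algorithms, any constant noise rate raises the best possible fraction of bad recommendations from about $1/K$ to about $1/\sqrt K$, where $K=\min\{N,T\}$. The lower bound assumes the hardness of Learning With Errors (LWE), and it holds in dimension as small as any fixed power of $K$.

Earlier guarantees for recommendation without repetition rest on similarity between users or between items. The papers~\cite{BCS,Ariu,Pal} assume clusters. Pasteris et al.~\cite{Orca} allow arbitrary biclustered matrices and perturbations of them, with regret proportional to the smaller number of clusters. Bresler, Shah and Voloch~\cite{BSV} allow a continuum of items of bounded doubling dimension, and their bound grows as a power of $T$ however large $N$ is. Online matrix prediction~\cite{HKS,HPP,HPT} gives efficient algorithms when all entries of the matrix have a large margin. Low rank does not provide this: the best margin can be polynomially small in the size of the matrix even for $d=3$~\cite{HHL}.

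Our algorithm rests on the observation that a recommendation system needs a margin only on \emph{some} of each user's likes. Forster's theorem~\cite{Forster} supplies a linear map after which every user has a large margin on many items. Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ} used it to classify known points in an order chosen by the learner. Here the points are hidden, and the items with large margin might all be disliked. We therefore prove a one-sided version of Forster's theorem, which turns halfspace depth into margin on the liked side. (The opposite direction, from Forster's transform to points of large depth, is used in~\cite{Center}.) The map appears only in the analysis. The algorithm itself uses matrix exponentiated gradient updates~\cite{TRW}, in a form close to~\cite{GHP,HPP}, with an exploration rule in the spirit of apple tasting~\cite{HLL}.

The computational lower bound is related to the work of Diakonikolas et al.~\cite{DDKWZa,DDKWZb}. They showed that statistical query algorithms and low-degree tests need quadratically too many samples to learn a halfspace under random label noise, and asked for hardness proofs by reduction. Reductions from LWE for stronger kinds of noise appear in~\cite{DKMR,Tiegel}, from which we borrow the device of writing a polynomial threshold as a halfspace. Our setting has two further difficulties. The algorithm chooses its samples, and its regret depends on the LWE secret, so a reduction cannot measure it.

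\subsection{Outline}
Section~\ref{s:model} defines the model and Section~\ref{s:results} summarizes the results. Section~\ref{s:alg} analyzes the polynomial-time algorithm. Sections~\ref{s:prune} and~\ref{s:info} give nearly matching upper and lower bounds for unlimited computation. Section~\ref{s:hard} proves the computational lower bound. The standard facts we use are stated in Appendix~\ref{s:app}.

\subsection{Notation}
We use $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive numerical constants that may change between occurrences. Symbols introduced in Section~\ref{s:model} keep their meaning throughout, and all others are local to their section.

\section{Model}\label{s:model}

\subsection{Problem setup}
The protocol is that of~\cite{BK}. There are $N$ users and infinitely many items $i\in\mathbb N$. At each time $t\in[T]$ the algorithm chooses for every user $u$ an item $a_{u,t}$ that $u$ has not rated. The $N$ choices are made simultaneously, using only earlier feedback and internal randomness.

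User $u$ has a true preference $\xi_{u,i}\in\{-1,+1\}$ for item $i$. The feedback $L_{u,i}$ equals $-\xi_{u,i}$ with probability $\gamma\in[0,1/2)$ and $\xi_{u,i}$ otherwise, independently over pairs. We define
\[
\reg(T)=\Ex\,\frac1N\sum_{t=1}^T\sum_{u=1}^N\ident[\xi_{u,a_{u,t}}=-1].
\]
For $\gamma=0$ this is the regret of~\cite{BK}. In general the expected number of negative ratings per user is $\gamma T+(1-2\gamma)\reg(T)$, and no algorithm can avoid the first term. Throughout,
\[
K=\min\{N,T\},\qquad b=1-2\gamma .
\]
Within a factor of two, $T/K$ is $1+T/N$ and $T/\sqrt K$ is $\sqrt T+T/\sqrt N$.

\subsection{User preferences}
The users have arbitrary vectors $x_1,\dots,x_N\in\R^d$. The item vectors $y_1,y_2,\dots$ are i.i.d.\ from a distribution $\mu$ on $\R^d$, and
\[
\xi_{u,i}=\sign\ip{x_u}{y_i}.
\]
We assume that ties have probability zero and that every user likes a fraction at least $p$ of the items:
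\[
\mu\{y:\ip{x_u}{y}=0\}=0,\qquad \mu\{y:\ip{x_u}{y}>0\}\ge p\qquad\text{for all }u\in[N].
\]
The algorithm knows the numerical parameters, but neither $\mu$ nor any of the vectors. Personal thresholds and item biases each cost one extra dimension. Any matrix of preferences between $\mathtt q_U$ user types and $\mathtt q_I$ item types has a representation with $d=\min\{\mathtt q_U,\mathtt q_I\}$.

Since items are i.i.d., relabeling them in order of first use does not change the regret. In lower bounds we therefore assume that only items in $[Nt]$ are used by time $t$.

\subsection{Balanced models}
The dependence of our efficient algorithm on $d$ is governed by the following condition. It says that blends of the users' tastes can also be satisfied.

\begin{definition}
A set $U$ of users is \emph{$p$-balanced} if $\mu\{y:\ip xy\ge0\}\ge p$ for every nonnegative linear combination $x$ of the vectors $x_u$, $u\in U$. The model is $p$-balanced if $[N]$ is.
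\end{definition}

If $\mu$ is symmetric under $y\mapsto-y$, the model is $\frac12$-balanced for all user vectors. This is the analogue of the fair coins of~\cite{BK}. Balance imposes no margin: the items may lie arbitrarily close to the users' decision boundaries, at any number of scales.

\section{Main results}\label{s:results}

In this section $p$ and $\gamma$ are fixed, and $\widetilde O$ hides powers of $\log(2NT)$. Figure~\ref{f:table} gives the overall picture.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & noiseless ($\gamma=0$) & noisy ($0<\gamma<1/2$)\\ \hline
unlimited computation & $K^{-1+o(1)}$ & $K^{-1+o(1)}$\\ \hline
polynomial time & $K^{-1+o(1)}$ & $K^{-1/2+o(1)}$\\ \hline
\end{tabular}
\caption{The optimal worst-case value of $\reg(T)/T$ over $\frac12$-balanced models, when $NT=K^{O(1)}$ and $d$ lies between a suitable power of $\log K$ and $K^{o(1)}$. The lower bound in the bottom right entry assumes subexponential LWE. All other bounds are unconditional.}
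\label{f:table}
\end{figure}

\subsection{Polynomial-time collaborative filtering}

\begin{simple}[Theorem~\ref{t:alg}, simplified]
There is an algorithm running in time polynomial in $N,T,d$ with
\[
\reg(T)=
\begin{cases}
\widetilde O\big(C_d\,(1+T/N)\big), & \text{if }\gamma=0,\\[2pt]
\widetilde O\big(\sqrt{C_d}\,(\sqrt T+T/\sqrt N)\big), & \text{if }\gamma>0.
\end{cases}
\]
One can take $C_d=2^{O(d)}$ for all models, $C_d=d^3$ for balanced models, and $C_d=d$ when $\mu$ is log-concave with mean zero.
\end{simple}

In particular, for fixed $d$ and $N\ge T$, noiseless feedback allows $O(\log T)$ disliked recommendations per user, whatever the geometry of the latent vectors.

\subsection{Unlimited computation}

\begin{simple}[Theorems~\ref{t:prune} and~\ref{t:info}, simplified]
With or without noise, regret $\widetilde O(d(1+T/N))$ is achievable in every model. For Gaussian $\mu$, every algorithm has regret at least $c\min\{T,\,1+d/\log(2Nd)+dT/N\}$ for some user vectors.
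\end{simple}

So without noise the efficient algorithm has the optimal dependence on $N$ and $T$, and for Gaussian items also on $d$, up to logarithmic factors.

\subsection{The computational cost of noise}

\begin{simple}[Theorem~\ref{t:hard}, simplified]
Assume LWE and fix $\gamma,\delta>0$. Let $N$ and $T$ be large and polynomially related. Every polynomial-time algorithm has regret at least $K^{-\delta}(\sqrt T+T/\sqrt N)$ on some model with symmetric $\mu$ and $d\le K^\delta$.
\end{simple}

For example, when $N=T$ and $d$ is a suitable power of $\log T$, the regret is polylogarithmic if either the noise or the limit on computation is removed. With both present, it is $T^{1/2+o(1)}$ under subexponential LWE.

\section{Diffusion algorithm and analysis}\label{s:alg}

\subsection{Algorithm}
Divide the users arbitrarily into $\lceil N/K\rceil$ groups of size at most $K$, and time into $\lceil T/K\rceil$ intervals of length at most $K$. A group and an interval form a \emph{block}. There are at most $2NT/K^2$ blocks. Algorithm~\ref{a:diff} is run separately on each block, with its own catalog of new items.

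Matrices are indexed by the users and items of the block. With $e_j$ the standard basis vectors, let
\[
P_{u,i}=\tfrac12(e_u-e_i)(e_u-e_i)^\top .
\]
The algorithm maintains a matrix $H$ such that $-H$ is the Laplacian of the graph of past ratings, with signed edge weights. The score $\rho_{u,i}=\tr(e^HP_{u,i})$ is half the squared distance between $u$ and $i$ under the heat kernel $e^H$. A user is recommended a nearby item if there is one, and a random item otherwise.

\begin{algorithm}[ht]
\caption{\textsc{Diffusion}$(M,\theta,\gamma)$ on a block with user group $U$}\label{a:diff}
\begin{algorithmic}[1]
\State $\mathcal I\gets M$ new items;\quad $n\gets|U|+M$;\quad $H\gets$ the $n\times n$ zero matrix
\State $\lambda\gets\theta/4$ if $\gamma=0$, and otherwise $\lambda\gets\frac b2\min\{1,\sqrt{n\log n}/K\}$
\For{each time $t$ of the block}
\State $\rho_{u,i}\gets\tr(e^HP_{u,i})$ for all $u\in U$, $i\in\mathcal I$
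\For{each $u\in U$ in turn}
\State $\mathcal A\gets$ items of $\mathcal I$ neither rated by $u$ nor already assigned at time $t$
\If{some $i\in\mathcal A$ has $\rho_{u,i}\le1-\theta$}
\State $a_{u,t}\gets i$;\quad $\omega_u\gets+1$ \quad(\emph{exploit})
\Else
\State $a_{u,t}\gets$ a uniformly random item of $\mathcal A$;\quad $\omega_u\gets-1$ \quad(\emph{explore})
\EndIf
\EndFor
\State Observe the feedback and set $g_u\gets\frac12(\omega_u-L_{u,a_{u,t}}/b)$ for all $u\in U$
\State $H\gets H+\sum_{u\in U}\log(1+\lambda g_u)\,P_{u,a_{u,t}}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:alg}
There are numerical constants $C_0,C$ such that \textsc{Diffusion} achieves
\[
\reg(T)\le
\begin{cases}
C\,T\,\Lambda/K, & \text{if }\gamma=0,\\[2pt]
(C/b)\,T\sqrt{\Lambda/K}, & \text{if }\gamma>0,
\end{cases}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] The users can be split into $k$ sets that are $p$-balanced (the split need not be known), $M=\lceil C_0dK/p\rceil$, $\theta=p/(32d\sqrt k)$, and $\Lambda=k(d/p)^3\log(2K)$.
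\item[(b)] The model is arbitrary, the parameters are those of (a) with $p/4$ in place of $p$ and $k$ as in Lemma~\ref{l:split}, and $\Lambda=(C/p)^{2d+3}\log(2K)$.
\item[(c)] $\mu$ is log-concave with mean zero, $M=100K$, $\theta=1/(1000\sqrt d)$, and $\Lambda=d\log(2K)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{t:alg}}
We first bound the regret of a block whose catalog has the following property. The geometric lemmas that establish the property are deferred to the next subsection.

\begin{definition}
The catalog $\mathcal I$ is \emph{$\theta$-rich} for $U$ if there are unit vectors $v_u,v_i$, in some Euclidean space, whose inner products $Z_{u,i}=\ip{v_u}{v_i}$ have signs $\xi_{u,i}$ and satisfy
\[
\sum_{i\in\mathcal A}(Z_{u,i})_+\ge2\theta M
\qquad\text{for all $u\in U$ and all $\mathcal A\subseteq\mathcal I$ with $|\mathcal I\setminus\mathcal A|\le2K$.}
\]
\end{definition}

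\begin{prop}\label{p:block}
Condition on a $\theta$-rich catalog. The expected number of disliked recommendations in the block is at most $8n\log n/\theta^2$ if $\gamma=0$, and at most $3K\sqrt{n\log n}/(b\theta)$ if $\gamma>0$.
\end{prop}

\begin{proof}
Let $S$ be the Gram matrix of the $n$ unit vectors. Then $\tr S=n$ and
\[
s_{u,i}:=\tr(SP_{u,i})=1-Z_{u,i}\in[0,2].
\]
Consider the potential
\[
\Phi(H)=\tr\big(S\log S-SH-S+e^H\big).
\]
It is nonnegative by Klein's inequality (Lemma~\ref{l:matrix}), and $\Phi(0)=\tr(S\log S)\le n\log n$.

Fix a time-step, and write $P_u,\rho_u,s_u$ for the quantities attached to the pair $(u,a_{u,t})$. Different users receive different items, so the $P_u$ are mutually orthogonal projections. Since $|g_u|\le1/b$ and $\theta\le1/2$, we have $|\lambda g_u|\le1/2$. The increment $H'-H$ of the matrix therefore satisfies
\[
e^{H'-H}=I+\sum_u\lambda g_uP_u .
\]
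The Golden--Thompson inequality gives $\tr e^{H'}\le\tr e^H+\sum_u\lambda g_u\rho_u$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
\begin{equation}\label{e:step}
\Phi(H')-\Phi(H)\le\sum_{u\in U}\Big[\lambda g_u(\rho_u-s_u)+2\lambda^2g_u^2\Big].
\end{equation}

Each pair is rated at most once, so its noise is independent of the past and its feedback has mean $b\,\xi_{u,i}$. If $u$ exploits item $i$, then $g_u$ has mean $\ident[\xi_{u,i}=-1]$. A disliked item has $s_{u,i}\ge1$, while $\rho_{u,i}\le1-\theta$. Conditional on the recommendation,
\begin{equation}\label{e:exploit}
\Ex[g_u(\rho_u-s_u)]\le-\theta\,\ident[\xi_{u,i}=-1].
\end{equation}
If $u$ explores item $i$, then $g_u$ has mean $-\ident[\xi_{u,i}=+1]$. Every $i\in\mathcal A$ has $\rho_{u,i}>1-\theta$, that is, $s_{u,i}-\rho_{u,i}<\theta-Z_{u,i}$. At most $2K$ items are missing from $\mathcal A$. Averaging over the random item and using richness,
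\begin{equation}\label{e:explore}
\Ex[g_u(\rho_u-s_u)]\le\frac1{|\mathcal A|}\sum_{i\in\mathcal A}\big(\theta-(Z_{u,i})_+\big)\le-\theta .
\end{equation}

Let $X$ count all explorations and all disliked exploitations in the block. It is an upper bound on the number of disliked recommendations. Summing~\eqref{e:step} over time and applying~\eqref{e:exploit} and~\eqref{e:explore} gives
\[
\lambda\theta\,\Ex X\le n\log n+2\lambda^2\,\Ex\sum_{t,u}g_u^2 .
\]
If $\gamma=0$, then $|g_u|\le1$ and $g_u=0$ for a liked exploitation, so the last sum is at most $X$. With $\lambda=\theta/4$ this gives the first bound. If $\gamma>0$, the sum is at most $K^2/b^2$, and the choice of $\lambda$ gives the second bound when $n\log n\le K^2$. Otherwise the second bound exceeds $K^2$ and is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
In case (a) we may assume $K\ge d/p$, since otherwise both bounds exceed $T$. In cases (a) and (c) we then have $\log n\le C\log(2K)$, and hence $n\log n/\theta^2\le CK\Lambda$. By Lemma~\ref{l:rich}, a catalog fails to be $\theta$-rich with probability at most $e^{-K}$. This adds at most $K^2e^{-K}\le1$ expected dislikes to a block. By Proposition~\ref{p:block}, a block contributes at most $CK\Lambda$ dislikes if $\gamma=0$, and at most $(C/b)K\sqrt{K\Lambda}$ if $\gamma>0$. Multiply by $2NT/K^2$ and divide by $N$. Case (b) follows from (a) and Lemma~\ref{l:split}.
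\end{proof}

\begin{remark}
It suffices to compute the scores to within $\theta/4$. This replaces $-\theta$ by $-3\theta/4$ in~\eqref{e:exploit} and~\eqref{e:explore}, and changes only the constants. Each update has operator norm at most $\log2$, so $\|H\|\le K$. The algorithm therefore runs in time polynomial in $N,T,d$ and $1/p$ in all three cases.
\end{remark}

\subsection{Lemmas used in the proof}
The main lemma is a one-sided form of Forster's theorem. Its proof couples the fixed-point equation of Tyler~\cite{Tyler} and Forster~\cite{Forster} to a choice of weights under which every user's average inner product is nonnegative.

\begin{lemma}\label{l:forster}
Let $(x_u)_{u\in U}$ and $y_1,\dots,y_M$ be finitely many vectors in $\R^d$ with all $\ip{x_u}{y_i}\ne0$. Suppose that every nonnegative combination $x$ of the $x_u$ has $\ip x{y_i}\ge0$ for at least $m>0$ indices $i$. Then there are unit vectors $v_u,v_i\in\R^d$ with $\sign\ip{v_u}{v_i}=\sign\ip{x_u}{y_i}$ and
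\[
\sum_{i=1}^M\ip{v_u}{v_i}_+\ge\frac m{4d}\qquad\text{for every }u\in U.
\]
\end{lemma}

\begin{proof}
Scale the $x_u$ to unit length. Let $\delta=\min_{u,i}\ip{x_u}{y_i}^2>0$ and $S_i=y_iy_i^\top+\delta I$, so that
\begin{equation}\label{e:reg}
x_u^\top S_ix_u\le2\ip{x_u}{y_i}^2 .
\end{equation}
Let $\mathcal Q$ be the convex hull of the matrices $S_i/\tr S_i$, a compact set of positive definite matrices. Let $\mathcal W=\{w\in[0,1]^M:\sum_iw_i\ge m\}$. For $Q\in\mathcal Q$ put $r_i(Q)=\sqrt{\tr(Q^{-1}S_i)}$ and
\[
\mathcal W(Q)=\Big\{w\in\mathcal W:\ \sum_i w_i\frac{\ip{x_u}{y_i}}{r_i(Q)}\ge0\ \text{ for all }u\in U\Big\}.
\]
This convex set is nonempty. Indeed, by linear programming duality, the maximum of $\sum_iw_i$ over $w\in[0,1]^M$ subject to the displayed inequalities equals
\[
\min_x\ \sum_i\Big(1+\frac{\ip x{y_i}}{r_i(Q)}\Big)_+ ,
\]
where $x$ ranges over nonnegative combinations of the $x_u$. For each such $x$, at least $m$ terms are at least one.

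For $w\in\mathcal W$ let $\Gamma(Q,w)\in\mathcal Q$ be the matrix $\sum_iw_iS_i/r_i(Q)^2$ divided by its trace. The correspondence $(Q,w)\mapsto\{\Gamma(Q,w)\}\times\mathcal W(Q)$ on the compact convex set $\mathcal Q\times\mathcal W$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(Q,w)$. Writing $r_i=r_i(Q)$, we have $w\in\mathcal W(Q)$ and
\begin{equation}\label{e:fixed}
\sum_iw_iS_i/r_i^2=\tau Q
\end{equation}
for some $\tau>0$. Multiplying by $Q^{-1}$ and taking traces gives $\tau=\sum_iw_i/d\ge m/d$.

Set $v_u=Q^{1/2}x_u/\|Q^{1/2}x_u\|$ and $\tilde v_i=Q^{-1/2}y_i/r_i$, so that $\|\tilde v_i\|\le1$. Fix $u$ and let
\[
z_i=\ip{v_u}{\tilde v_i}=\frac{\ip{x_u}{y_i}}{r_i\sqrt{x_u^\top Qx_u}}\in[-1,1].
\]
Since $w\in\mathcal W(Q)$, we have $\sum_iw_iz_i\ge0$. By~\eqref{e:reg} and~\eqref{e:fixed}, $\sum_iw_iz_i^2\ge\tau/2$. Hence
\[
\sum_i(z_i)_+\ge\sum_iw_i(z_i)_+\ge\frac12\sum_iw_i|z_i|\ge\frac12\sum_iw_iz_i^2\ge\frac m{4d}.
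\]
Rescaling each $\tilde v_i$ to unit length preserves the signs and does not decrease any $(z_i)_+$.
\end{proof}

\begin{lemma}\label{l:rich}
In case (a) of Theorem~\ref{t:alg} with $K\ge d/p$, and in case (c), the catalog of a block is $\theta$-rich with probability at least $1-e^{-K}$.
\end{lemma}

\begin{proof}
In case (a), write $U$ as a disjoint union of nonempty $p$-balanced sets $U_1,\dots,U_{k'}$ with $k'\le k$. Since $K\ge1/p\ge\log(2/p)$, Lemma~\ref{l:vc} applies to the catalog with $t=K$ if $C_0$ is large. So with probability at least $1-e^{-K}$, every $U_j$ satisfies the hypothesis of Lemma~\ref{l:forster} with $m=pM/2$. Let $v_u$ and $v_i^{(j)}$ be the resulting vectors. For $u\in U_j$ the positive inner products sum to at least $pM/(8d)$. If $C_0\ge32$, at least $pM/(16d)$ remains after any $2K$ items are deleted.

Now work in $(\R^d)^{k'}$. Give item $i$ the unit vector $(v_i^{(1)},\dots,v_i^{(k')})/\sqrt{k'}$. Give $u\in U_j$ the vector with $v_u$ in position $j$ and zeros elsewhere. The signs are preserved, and the remaining sum is at least $pM/(16d\sqrt k)=2\theta M$.

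In case (c), restrict to the linear span of the support of $\mu$. Change coordinates so that $\mu$ has identity covariance, applying the inverse transpose to the users. Let $v_u,v_i$ be the normalized user and item vectors. By Lemma~\ref{l:logconcave}, $\Pr[\ip{v_u}{y_i}\ge1/10]\ge1/e-1/10$. By Markov's inequality, $\Pr[\|y_i\|>4\sqrt d]\le1/16$. Thus $Z_{u,i}\ge1/(40\sqrt d)$ with probability at least $1/5$. By a Chernoff bound, every user has at least $10K$ such items, except with probability $Ke^{-5K/2}\le e^{-K}$. After $2K$ deletions the sum is at least $8K/(40\sqrt d)=2\theta M$.
\end{proof}

\begin{lemma}\label{l:split}
In every model, the users can be split into at most $k=\lfloor(C/p)^{2d}\rfloor$ sets that are $(p/4)$-balanced.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:vc} with $t=1$, there are points $y_1',\dots,y_r'$, with $d\le r\le Cd/p^2$, for which both implications of that lemma hold. Group the users according to the set $\{j:\ip{x_u}{y_j'}\ge0\}$. By Sauer's lemma there are at most $(er/d)^d\le(C/p)^{2d}$ groups. The set shared by a group has at least $pr/2$ elements, by the first implication. Any nonnegative combination $x$ of the group's vectors satisfies $\ip x{y_j'}\ge0$ on this set. The second implication gives $\mu\{y:\ip xy\ge0\}\ge p/4$.
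\end{proof}

\section{Pruning algorithm and analysis}\label{s:prune}

With unlimited computation, neither noise nor lack of balance is an obstacle. The reason is that there are few low-rank sign matrices, a fact used for offline CF in~\cite{SAJ}.

\subsection{Algorithm}
Let $J=\lceil\log_2(T+1)\rceil$, $\Delta=T+\lceil\log N\rceil$ and $M=\lceil24J\Delta/p\rceil$. Let $\mathcal H$ be the set of sign patterns of real $N\times M$ matrices of rank at most $d$ with no zero entry. Algorithm \textsc{Prune} uses only the items in $[M]$. It runs in phases $j=1,\dots,J$ of length $\ell_j=2^{j-1}$ and stops at time $T$. Each user has a set $\mathcal C_u$ of candidates, initially $[M]$. With $m_j=(12J-3j)\Delta$, phase $j$ is as follows.
\begin{enumerate}
\item Independently for each $u$, recommend $\ell_j$ items drawn from $\mathcal C_u$ uniformly without replacement.
\item Find $h_j\in\mathcal H$ with the fewest disagreements with the feedback of this phase.
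\item Remove from each $\mathcal C_u$ the items just rated by $u$ and the items with $h_j(u,i)=-1$.
\item If now $|\mathcal C_u|<m_{j+1}$, \emph{reset} $\mathcal C_u$ to all items of $[M]$ that $u$ has not rated.
\end{enumerate}
At the start of phase $j$ we always have $|\mathcal C_u|\ge m_j\ge9J\Delta\ge\ell_j$.

\begin{theorem}\label{t:prune}
In every model, \textsc{Prune} achieves
\[
\reg(T)\le\frac{Cd}{p^2b^2}\Big(1+\frac TN\Big)\log^4\frac{2NT}{p}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{t:prune}}
For $h\in\mathcal H$ let $E_{j,u}(h)$ be the number of items in $\mathcal C_u$, as it stands at the start of phase $j$, with $h(u,i)\ne\xi_{u,i}$. Let $E_j(h)=\sum_uE_{j,u}(h)$ and $\beta=4b^{-2}\log(JT|\mathcal H|)$.

\begin{claim}\label{c:fit}
For each $j<J$, we have $E_j(h_j)\le\beta M/\ell_j$ with probability at least $1-1/(JT)$.
\end{claim}

\begin{proof}
Condition on the items and the earlier phases, and fix $h$. Let $X$ be the number of pairs rated in phase $j$ on which $h$ differs from $\xi$. The matrix $h$ fits the feedback as well as $\xi$ only if at least half of these $X$ ratings are flipped. Given $X$, this has probability at most $e^{-b^2X/2}$. The variable $X$ is a sum of independent hypergeometric variables, so Lemma~\ref{l:hoeffding} gives
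\[
\Ex\,e^{-b^2X/2}\le\prod_u\Big(1-(1-e^{-b^2/2})\frac{E_{j,u}(h)}{|\mathcal C_u|}\Big)^{\ell_j}\le\exp\Big(-\frac{b^2\ell_jE_j(h)}{4M}\Big).
\]
Since $\xi\in\mathcal H$, a union bound over all $h$ with $E_j(h)>\beta M/\ell_j$ proves the claim.
\end{proof}

By a Chernoff bound, every user likes at least $12J\Delta$ items of $[M]$, except with probability $Ne^{-3\Delta}\le1/T$. Call $u$ \emph{accurate} in phase $j$ if $E_{j,u}(h_j)\le\Delta$.

\begin{claim}\label{c:reset}
Suppose $u$ likes at least $12J\Delta$ items of $[M]$. If $u$ is accurate in phase $j$, and also in phase $j-1$ when $j>1$, then $u$ is not reset in phase $j$.
\end{claim}

\begin{proof}
If $j=1$, or if $u$ was reset in phase $j-1$, then $\mathcal C_u$ starts phase $j$ with at least $12J\Delta-T\ge m_j-\Delta$ liked items. Otherwise it has at least $m_j$ items, all labeled $+1$ by $h_{j-1}$, and again at least $m_j-\Delta$ are liked. Step 3 removes at most $\ell_j+\Delta\le2\Delta$ liked items. At least $m_j-3\Delta=m_{j+1}$ remain.
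\end{proof}

Suppose that all users have enough liked items and that the bound of Claim~\ref{c:fit} holds up to phase $j$. At most $\beta M/(\ell_j\Delta)$ users are inaccurate in phase $j$, and at most twice that number in phase $j-1$. By Claim~\ref{c:reset}, the users reset in phase $j$ receive at most $6\beta M/\Delta$ recommendations in phase $j+1$. The other users have at most $\beta M/\ell_j$ disliked candidates in total, and each is recommended in phase $j+1$ with probability at most $2\ell_j/(9J\Delta)$. The expected number of dislikes in that phase is therefore at most $7\beta M/\Delta\le175J\beta/p$.

The first phase and the exceptional events add at most $3$ to the regret, so
\[
\reg(T)\le3+\frac{175J^2\beta}{pN}.
\]
By Lemma~\ref{l:warren}, $\beta\le Cb^{-2}d(N+M)\log(2NT/p)$. Since $(N+M)/N\le CJ(1+T/N)/p$, the theorem follows. \qed

\section{Gaussian items: lower bound}\label{s:info}

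\begin{theorem}\label{t:info}
Let $\mu$ be the standard Gaussian distribution on $\R^d$. For every $\gamma$ and every algorithm there are user vectors for which
\[
\reg(T)\ge c\min\Big\{T,\ 1+\frac d{\log(2Nd)}+\frac{dT}N\Big\}.
\]
\end{theorem}

\begin{proof}
An algorithm can add its own noise, so we take $\gamma=0$. It suffices to treat the three terms separately. The first recommendation is disliked with probability $1/2$, which gives the first term.

For the third we use the argument of~\cite{BK}. Give every user a standard basis vector, using $\min\{d,N\}$ different ones. The first time an item is shown to a user with a given vector, the outcome is a fair coin independent of the past. This happens for at least $T$ items per vector, so $\reg(T)\ge\min\{d,N\}\,T/(2N)$.

For the second term, let $r=\min\{T,\lfloor10^{-4}d/\log(2Nd)\rfloor\}$. If $r=0$ the first term suffices, so assume $r\ge1$. Draw the user vectors independently from $\mu$. Apply Lemma~\ref{l:gauss} with $t=\sqrt d/25\ge\sqrt r$. With probability at least $1-2(Nr)^re^{-d/1250}\ge1/2$, every $d\times r$ matrix formed by distinct items of $[Nr]$ has its singular values in $[\frac{23}{25}\sqrt d,\frac{27}{25}\sqrt d]$.

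Fix such items, the randomness of the algorithm, and all users except $u$. Each possible string of $u$'s first $r$ ratings determines the $r$ distinct items shown to $u$. That string occurs exactly when the Gaussian vector of the corresponding inner products lies in a specified orthant. The density of this vector is at most $(27/23)^r$ times that of a centered spherical Gaussian. So each string has probability at most $(27/23)^r2^{-r}\le2^{-3r/4}$. At most $2^{r/2}$ strings contain $r/10$ or fewer dislikes. Hence $u$ has more than $r/10$ dislikes with probability at least $1-2^{-1/4}$. The regret averaged over the user vectors is at least $cr$, and some fixed choice attains this.
\end{proof}

\section{Noisy feedback: computational lower bound}\label{s:hard}

Let $\chi_D$ be the distribution on the integers $|e|\le D$ with weights proportional to $\exp(-\pi e^2/(16D))$. For a prime $q$ and a secret $s\sim\chi_D^{\otimes D}$, an \emph{LWE sample} is a pair $(v,\ip vs+e)\in\Z_q^D\times\Z_q$, with $v$ uniform and $e\sim\chi_D$ drawn afresh.

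\begin{definition}
The \emph{LWE assumption} states that for all primes $q=D^{O(1)}$, circuits of size $D^{O(1)}$ distinguish a list of LWE samples with a common secret from a list of uniform pairs with advantage $D^{-\omega(1)}$. \emph{Subexponential LWE} states that for some $\alpha\in(0,1)$ this holds, for large $D$, with size $\exp(D^\alpha)$ and advantage $\exp(-D^\alpha)$.
\end{definition}

This is Regev's assumption~\cite{Regev}, which is supported by a reduction from worst-case lattice problems. We use the equivalent form with a short secret~\cite{ACPS}, and have removed Gaussian tails of mass $e^{-\Omega(D)}$.

\begin{theorem}\label{t:hard}
Fix $\gamma\in(0,1/2)$, $\delta\in(0,1)$, $a\ge2$, and an algorithm running in time polynomial in $N,T,d$. Under the LWE assumption, whenever $K$ is large enough and $NT\le K^a$, there is a model with symmetric $\mu$ and $d\le K^\delta$ on which
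\[
\reg(T)\ge T\,K^{-1/2-\delta}.
\]
Under subexponential LWE one can take $d\le C(\log K)^{4/\alpha}$.
\end{theorem}

\subsection{Proof strategy}
Half of the items will be liked by almost everyone, and the other half disliked by almost everyone. The exceptions are the pairs satisfying a hidden system of linear equations. They have density $\epsilon$, slightly below $K^{-1/2}$. We show that an efficient algorithm cannot avoid them, using three observations.
\begin{itemize}
\item \emph{One LWE sample tests one random combination of the equations.} This produces a noisy rating without knowledge of the solution.
\item \emph{An imperfect simulation suffices.} The simulated ratings have a bias slightly below $K^{-1/2}$. The algorithm reads at most $K$ ratings that depend on any one secret, so it cannot detect the bias.
\item \emph{An exception can be planted.} The reduction cannot tell whether a recommendation is an exception. It can, however, simulate the model conditioned on a given pair being one. We show that this conditioning has little effect on whether the pair is recommended.
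\end{itemize}

\subsection{Proof of Theorem~\ref{t:hard}}

\paragraph{Parameters.}
Let $\kappa=\lceil6/\delta\rceil$. Take $D=\lfloor K^{\delta/(12\kappa+28)}\rfloor$ under LWE, and $D=\lceil(\log K)^{2/\alpha}\rceil$ under subexponential LWE. In both cases $\log^2K\le D\le K^{\delta/(12\kappa+28)}$ for large $K$, and circuits of size $K^{O(1)}$ have advantage $K^{-\omega(1)}$. We call quantities of order $K^{-\omega(1)}$ \emph{negligible}. Set
\[
B=D^\kappa,\qquad R=BD^2,\qquad \eta=\frac1{D\sqrt K}.
\]
Let $q$ be a prime in $(2R,4R)$, let $m$ be the least integer with $B^m\ge D^3q^2\sqrt K$, and put $\epsilon=(2R+1)^{-m}$. Then $B^m\le16D^{3\kappa+7}\sqrt K$ and $2R+1\le B^{1+3/\kappa}$, so for large $K$
\begin{equation}\label{e:eps}
8/\epsilon\le8\big(16D^{3\kappa+7}\sqrt K\big)^{1+3/\kappa}\le2048\,K^{1/2+3\delta/4}\le K^{1/2+\delta}.
\end{equation}

\paragraph{The model.}
A \emph{lock} is a uniformly random matrix $A\in\{0,\dots,B-1\}^{m\times D}$. A \emph{key} is an independent pair $(s,w)$, with $s\sim\chi_D^{\otimes D}$ and $w$ uniform on $\{-R,\dots,R\}^m$. They \emph{match} if $As=w$ over the integers. Since $\|As\|_\infty\le R$, a match has probability exactly $\epsilon$ given $A$ and $s$.

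If $T\le N$, give independent keys to the users and locks to the items. Otherwise give locks to the users and keys to the items. In either case, at most $K$ recommendations involve any one key. Give each item an independent uniform sign $\sigma_i$ as well. For a pair $(u,i)$ with lock $A$ and key $(s,w)$, define
\[
\xi_{u,i}=\sigma_i\,\sign\big(\|As-w\|^2-\tfrac12\big).
\]
The identity
\[
\|As-w\|^2-\tfrac12=\ip{A^\top A}{ss^\top}-2\ip A{ws^\top}+\big(\|w\|^2-\tfrac12\big)
\]
shows that this is an instance of our model with $d=D^2+mD+1\le3D^2$. There are no ties, and the signs $\sigma_i$ make $\mu$ symmetric. It suffices to bound the regret averaged over the random user vectors.

The feedback can be written $L_{u,i}=\sigma_i(-1)^{F_{u,i}}$. Given the keys, locks and signs, the \emph{flags} $F_{u,i}$ are independent Bernoulli variables, with mean $1-\gamma$ for matching pairs and $\gamma$ for the others.

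\paragraph{Isolating one pair.}
Fix $(u,i)\in[N]\times[NT]$, with lock $A_*$ and key $(s,w)$. Index the other pairs that share this key by $j$, and write $A_j,F_j$ for their locks and flags. The list $\mathcal L=(A_*,(A_j,F_j)_j)$ contains all the locks in use. Let $\Pr_1$ be its law, and let $\Pr_2$ be its law conditional on $A_*s=w$.

A \emph{test} is a randomized circuit of size $K^{O(1)}$ that takes $\mathcal L$ as input and adaptively reads at most $K$ of the flags. The next lemma is proved in Section~\ref{ss:sim}.

\begin{lemma}\label{l:sim}
For tests of any fixed polynomial size there is a negligible $\nu$ such that
\[
\Pr_1[\mathrm{accept}]\le4\,\Pr_2[\mathrm{accept}]+\nu
\qquad\text{and}\qquad
\Pr_2[\mathrm{accept}]\le4\,\Pr_1[\mathrm{accept}]+\nu .
\]
\end{lemma}

Let $\mathcal E_\pm$ be the event that $i$ is recommended to $u$ by time $T$ and $\sigma_i=\pm1$. Each of these events is computed by a test. The test samples the other keys, the signs, and the flags belonging to the other keys. It then runs the algorithm until $i$ is recommended to $u$ or time runs out. It never needs $F_{u,i}$.

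Conditioning on a match at $(u,i)$ sets $w=A_*s$ and leaves the joint law of the other latent variables unchanged. Thus the test accepts with probability $\Pr[\mathcal E_\pm]$ under $\Pr_1$, and with probability $\Pr[\mathcal E_\pm\mid\text{match}]$ under $\Pr_2$. Item $i$ is disliked by $u$ if $\sigma_i=+1$ and the pair matches, or if $\sigma_i=-1$ and it does not. By Lemma~\ref{l:sim},
\begin{align*}
\Pr[i\text{ is recommended to }u,\ \xi_{u,i}=-1]
&=\epsilon\,\Pr[\mathcal E_+\mid\text{match}]+\Pr[\mathcal E_-]-\epsilon\,\Pr[\mathcal E_-\mid\text{match}]\\
&\ge\tfrac\epsilon4\,\Pr[\mathcal E_+]+(1-4\epsilon)\Pr[\mathcal E_-]-2\epsilon\nu\\
&\ge\tfrac\epsilon4\,\Pr[i\text{ is recommended to }u]-2\epsilon\nu .
\end{align*}
Sum over the $N^2T$ pairs. Exactly $NT$ of them are recommended, so
\[
\reg(T)\ge\epsilon T/4-2\epsilon\nu NT\ge\epsilon T/8
\]
for large $K$. Together with~\eqref{e:eps}, this proves the theorem. \qed

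\subsection{Proof of Lemma~\ref{l:sim}}\label{ss:sim}
Let $\Pr_0$ be the law under which the locks are uniform and the flags are independent $\mathrm{Bern}(\gamma)$ variables. We show that for $r=1,2$ the acceptance probabilities under $\Pr_r$ and $\Pr_0$ are within a factor of two of each other, up to negligible terms. This implies the lemma.

Put $(A_0,w_0)=(0,w)$ if $r=1$, and $(A_0,w_0)=(A_*,0)$ if $r=2$. In both cases the locks, $w_0$ and $s$ are independent, the locks are uniform, and $s\sim\chi_D^{\otimes D}$. Pair $j$ matches exactly when
\[
z_j:=(A_j-A_0)s-w_0
\]
is zero. As $\|z_j\|_\infty\le2R<q$, this is equivalent to $z_j\equiv0\pmod q$.

For $h\in\Z_q^m$, let $\pi_h$ be the law of $\ip hf\bmod q$ for $f$ uniform on $\{0,\dots,B-1\}^m$. Call $h$ \emph{good} if $\pi_h(x)\le(1+1/D)/q$ for all $x\in\Z_q$. The next claim is the usual leftover hash computation~\cite{ILL}.

\begin{claim}\label{c:good}
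A uniformly random $h$ is good with probability at least $1-\eta$.
\end{claim}

\begin{proof}
Distinct vectors $f,f'$ are distinct modulo $q$, so $\ip hf\equiv\ip h{f'}$ with probability $1/q$ over $h$. Therefore
\[
\Ex_h\sum_x\big(\pi_h(x)-1/q\big)^2=B^{-m}+\frac{1-B^{-m}}q-\frac1q\le B^{-m}.
\]
The sum exceeds $(Dq)^{-2}$ when $h$ is not good. By Markov's inequality this has probability at most $D^2q^2B^{-m}\le\eta$.
\end{proof}

\paragraph{The simulation.}
We are given pairs $(v,y)\in\Z_q^D\times\Z_q$ that are either LWE samples with secret $s$ or uniform. Sample $A_*$ and $w_0$. Let $\beta=(2D+1)/q$, which is below $\gamma$ for large $K$. Independently for each $j$, do the following.
\begin{enumerate}
\item Choose $h$ uniformly among the good vectors.
\item Take a fresh pair $(v,y)$ and let $v'=v+A_0^\top h\bmod q$. Keep the pair with probability $\frac13\prod_{l=1}^Dq\,\pi_h(v'_l)$. Repeat until a pair is kept.
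\item Choose $A_j$ uniformly among the locks with $A_j^\top h\equiv v'$.
\item If $y-\ip h{w_0}$ is congruent to an integer in $[-D,D]$, draw $F_j\sim\mathrm{Bern}(1-\gamma)$. Otherwise draw $F_j\sim\mathrm{Bern}(\gamma_0)$, where $\gamma_0\in[0,1]$ solves $\beta(1-\gamma)+(1-\beta)\gamma_0=\gamma$.
\end{enumerate}
The probability in step 2 is at most $e/3<1$, and each attempt succeeds with probability exactly $1/3$. So $D$ attempts for each $j$ suffice, except with negligible probability. Since $B^m$ and $q^m\le B^{2m}$ are $K^{O(1)}$, steps 1--3 can be done by enumeration, with step 3 performed column by column. All random choices can be made with negligible error. The simulation is thus a circuit of size $K^{O(1)}$.

The vector $v'$ that is kept has law $\pi_h^{\otimes D}$, which is the law of $A^\top h$ for a uniform lock $A$. It follows that $A_j$ is uniform and independent of $h$, $A_*$, $w_0$ and $s$.

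If the input pairs are uniform, the condition in step 4 holds with probability $\beta$, independently of the locks. The output then has law $\Pr_0$.

If they are LWE samples, call the law of the output $\mathbb Q_r$. By the LWE assumption,
\begin{equation}\label{e:comp}
\big|\mathbb Q_r[\mathrm{accept}]-\Pr_0[\mathrm{accept}]\big|\quad\text{is negligible.}
\end{equation}
The bound is uniform, because the worst $N$, $T$ and test for each $D$ can be built into the circuit. Since $v\equiv(A_j-A_0)^\top h$, we have
\[
y-\ip h{w_0}\equiv\ip h{z_j}+e\pmod q,\qquad |e|\le D .
\]
Given $s$, $w_0$ and the locks, the flags are independent. If $z_j=0$, the condition in step 4 always holds and $F_j$ has mean $1-\gamma$. If $z_j\ne0$, the condition would hold with probability $\beta$ for a uniform $h$. By Claim~\ref{c:good}, restricting to good $h$ changes this probability by at most $\eta$. So $F_j$ has mean within $\eta$ of $\gamma$.

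\paragraph{Removing the bias.}
It remains to compare $\mathbb Q_r$ with $\Pr_r$. Condition on $s$, $w_0$, the locks and the randomness of the test, which have the same joint law under both. Let $Y$ be the log-likelihood ratio of the flags that the test reads. It is a sum of at most $K$ terms, one for each flag.

For large $K$ we have $\eta\le\gamma/2$, so each term has absolute value at most $2\eta/\gamma$. Under either law, the conditional mean of a term is, up to sign, a Kullback--Leibler divergence between the two Bernoulli laws, which is at most $8\eta^2/\gamma$. Since $K\eta^2=D^{-2}$, Azuma's inequality (Lemma~\ref{l:hoeffding}) shows that $|Y|>\log2$ has probability at most $2\exp(-c\gamma^2D^2)$ under either law. This is negligible.

On the complementary event the likelihood ratio lies in $[1/2,2]$. The acceptance probabilities under $\mathbb Q_r$ and $\Pr_r$ are therefore within a factor of two, up to a negligible term. Combining this with~\eqref{e:comp} completes the proof. \qed

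\section{Discussion}

We determined how regret depends on the number of users and the time horizon when preferences have low rank. Without noise, a polynomial-time algorithm attains the information-theoretic rate, with no clusters and no margin. With noise, the best efficient rate for balanced models is the square root of the information-theoretic one, assuming LWE. The same algorithm attains both rates, and only its step size changes.

Several questions remain. For unbalanced models our efficient bound is exponential in $d$, although Theorem~\ref{t:prune} shows that linear dependence is statistically possible. Any better bound on the richness of a catalog would improve this, with no change to the algorithm. For balanced models there is a gap between $d^3$ and $d$. Our hardness proof needs $d$ to grow, so the efficient noisy rate for constant $d$ is not settled here. Finally, our bounds see only the rank, and do not recover the finer regimes that~\cite{BK,KB} found for random type matrices.

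\appendix
\section{Standard Lemmas}\label{s:app}

\begin{lemma}[Golden--Thompson and Klein inequalities; see~\cite{TRW}]\label{l:matrix}
For symmetric $H,G$ we have $\tr e^{H+G}\le\tr(e^He^G)$. For positive semidefinite $S$ we have $\tr(S\log S-SH-S+e^H)\ge0$, with $0\log0=0$.
\end{lemma}

\begin{lemma}[Concentration; see~\cite{Hoeffding}]\label{l:hoeffding}
A binomial variable $X$ satisfies $\Pr[X\le\Ex X/2]\le e^{-\Ex X/8}$. If $X\sim\mathrm{Binom}(n,\gamma)$ with $\gamma<1/2$, then $\Pr[X\ge n/2]\le e^{-n(1-2\gamma)^2/2}$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement. A martingale with $n$ increments bounded by $\sigma$ moves by more than $t$ with probability at most $2e^{-t^2/(2n\sigma^2)}$.
\end{lemma}

\begin{lemma}[Sampling halfspaces]\label{l:vc}
Let $t\ge1$ and $r\ge C(d\log(2/p)+t)/p$, and let $\hat\mu$ be the empirical distribution of $r$ samples from $\mu$. With probability at least $1-e^{-t}$, every set $G=\{y:\ip xy\ge0\}$ satisfies
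\[
\mu(G)\ge p\ \Longrightarrow\ \hat\mu(G)\ge p/2,
\qquad\qquad
\hat\mu(G)\ge p/2\ \Longrightarrow\ \mu(G)\ge p/4 .
\]
\end{lemma}

\begin{proof}
These sets have VC dimension $d$. By the relative deviation inequalities of Vapnik and Chervonenkis~\cite[Theorem~5.1]{BBL}, all of them satisfy $\mu-\hat\mu\le\varepsilon\sqrt\mu$ and $\hat\mu-\mu\le\varepsilon\sqrt{\hat\mu}$, except with probability $8(2er/d)^de^{-r\varepsilon^2/4}$. Take $\varepsilon=\sqrt p/4$.
\end{proof}

\begin{lemma}[{\cite[Section~5]{LV}}]\label{l:logconcave}
If $y$ is log-concave with mean zero and identity covariance, and $v$ is a unit vector, then $\ip vy$ has density at most $1$ and is nonnegative with probability at least $1/e$.
\end{lemma}

\begin{lemma}[Warren's bound~\cite{Warren}; see~\cite{SAJ}]\label{l:warren}
Real $N\times M$ matrices of rank at most $d$ with no zero entry have at most $(8eNM)^{d(N+M)}$ sign patterns.
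\end{lemma}

\begin{lemma}[\cite{DS}]\label{l:gauss}
For $r\le d$, all singular values of a $d\times r$ standard Gaussian matrix are within $\sqrt r+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.
\end{lemma}

\end{document}
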